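# Worst-Case Hardness for Sparse LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a worst-case-to-average-case reduction for Sparse Learning Parity with Noise. The worst-case problem is to decode a system of parity equations of constant arity in $n$ variables. Its matrix is promised to satisfy a spectral condition, and an adversary may corrupt up to an $n^{-1/2+c}$ fraction of the equations at each variable. The fastest algorithms we know for this problem take time $\exp(n^{\Omega(1)})$, even on random instances.

We show that every instance can be decoded in polynomial time, given an algorithm that solves standard Search Sparse-LPN with inverse-polynomial probability. The average-case problem has dimension $n$, sparsity about $n^c$, any noise rate $n^{-1/2+9c}\le\eta<1/2$, and $\eta n^{3/2-8c}$ samples. If the matrix is worst-case but the errors are random, a spectral gap suffices, and any polynomial number of samples can be reached by increasing the arity.

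The reduction smooths the code by a random walk on its Kikuchi graph. It then hides the dependence between rows and errors with a random permutation, and applies hardness self-amplification to the noise.

## 1 Introduction

**Sparse Learning Parity with Noise.** An instance of $\mathsf{LPN}^{=\sigma}_{\eta,n,m}$ is a pair $(A,As+e)$. The $m$ rows of $A$ are independent uniform vectors of weight $\sigma$ in $\mathbb F_2^n$, the secret $s$ is uniform, and $e\sim\mathrm{Ber}(\eta)^m$. The task is to find $s$. Assumptions of this type have long been used in cryptography and average-case complexity [Ale03, ABW10], with noise rates ranging from constant to inverse-polynomial.

**Worst-case to average-case reductions.** Learning with Errors is supported by reductions from worst-case lattice problems [Reg05]. Much less is known over $\mathbb F_2$. Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [BLVW19] reduced the decoding of balanced codes at error rate $(\log^2 n)/n$ to dense LPN with noise $1/2-1/\mathrm{poly}(n)$. That worst-case problem has a quasipolynomial algorithm. Yu and Zhang [YZ21] reached constant noise using codes of subexponential length and a subexponential hardness assumption.

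Aggarwal, Gupta, Nguyen, Tan and Vasudevan [AGN+26], followed by Geier and Vasudevan [GV26], reached low noise with a disjunctive conclusion. For each code, an LPN solver yields either a decoder or a distinguisher for noisy codewords of the dual. This bases LPN on the simultaneous hardness of two problems, but it does not give a worst-case algorithm for either one.

**The sparse case.** Aggarwal, Gupta and Li [AGL26] observe that Sparse-LPN has no worst-case-to-average-case reduction in cryptographic regimes. They explain why smoothing appears useless: adding up enough equations to randomize a row destroys its sparsity. As a substitute they amplify success probability from $\varepsilon$ to $1-\delta$. This multiplies the dimension, sparsity and noise by $\Theta(\delta^{-1}\log(1/\varepsilon))$, so it cannot approach the worst case $\delta=0$.

**Question.** *Can Sparse-LPN, with constant or inverse-polynomial noise, be based on the worst-case hardness of a decoding problem that has no known quasipolynomial algorithm?*

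**Our perspective: smoothing inside a slice.** We answer this question positively for growing sparsity. We choose the equations to be added adaptively, so that each one cancels as many variables as it introduces. The running sum then gains entropy while its weight stays fixed.

### 1.1 Our contributions and techniques

**The worst-case problem.** The input is $(H,Hs+e)$, where $H\in\mathbb F_2^{M\times n}$ has rows of weight $2r$. The level-$\ell$ *Kikuchi graph* of $H$ [WEM19, Has20] has the $\ell$-subsets of $[n]$ as vertices, and joins $S$ to $T$ when $S\oplus T$ is a row of $H$.

We call $H$ *expanding* if this graph has a spectral gap. We call it *balanced* if the graph is spectrally close to the one obtained from all possible rows. This is the analogue on the slice of the promise in [BLVW19], where the rows generate a Cayley graph on $\mathbb F_2^n$ that is spectrally close to complete. The error $e$ is *$\rho$-bounded* if no variable lies in more than $\rho\cdot 2rM/n$ corrupted equations.

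**From a walk to uniform rows.** Walk on the Kikuchi graph from a random set $S$ until the endpoint $T$ is essentially independent of $S$. The equations traversed add up to a noisy equation for $S\oplus T$, a uniform vector of weight $2\ell$. For balanced $H$ this takes $O(\ell^2\log n)$ steps.

**From adversarial to independent noise.** The error of such a sample depends on its row, and a longer walk does not remove the dependence. We apply one secret permutation to the variables of all the samples and add fresh noise. A concentration argument on the symmetric group shows that about $\sqrt n/\rho^2$ samples, up to factors polynomial in $\ell$ and $\log n$, are then jointly close to genuine ones at constant noise.

**Amplification.** The resulting statistical distance is not negligible, so it may exceed the solver's success probability. We handle this in two steps. The spread lemma shows that the distance is small conditioned on all but a tiny fraction of matrices. For each such matrix, we apply the direct-product argument of Hirahara and Shimizu [HS23] to the noise vector alone. Neither step changes the dimension or the sparsity.

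**Informal summary of results.** Suppose $\mathsf{LPN}^{=2\ell}_{\eta,n,m}$ can be solved with probability $1/\mathrm{poly}(n)$. Ignoring logarithmic factors, we obtain the following.

- **Worst-case matrix, secret and errors (Theorem 3).** If $\rho\ge n^{-1/2}$, $\eta\gtrsim\rho\ell^2$ and $m\lesssim\eta\sqrt n/(\rho^2\ell^5)$, then every balanced $H$ can be decoded from every $\rho$-bounded error.
- **Worst-case matrix and secret, random errors (Theorem 4).** A corresponding statement holds for every expanding $H$. Here $m$ can grow with the degree of the Kikuchi graph, which can be any polynomial in $n$.

### 1.2 Discussion and Comparison to Prior Work

**Why the smoothing barrier does not apply.** A uniform dense row has $n$ bits of entropy, so producing one takes at least about $n/\log M$ source equations. This forces the source noise into an easy range. A sparse row has only about $2\ell\log n$ bits. A sum of independently chosen equations cannot exploit this, because its weight grows too quickly relative to its entropy. The walk has no such problem.

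**How hard is the worst-case problem?** For the parameters of Corollary 1, the promise holds for all but an $e^{-\Omega(n^2)}$ fraction of the standard instances with constant sparsity $2r$, $O(n^{r-4})$ samples and noise $\frac12n^{-1/2+c}$. At noise above $n^{-1/2}$, the known polynomial-time attacks need about $n^r$ samples; see the survey [Ban26]. At our density, Kikuchi-type algorithms [BHLM25, Kot26] take time $\exp(n^{\Omega(1)})$. Our worst-case assumption is therefore implied by the usual conjecture on noisy XOR in this range.

**Relation to other work.** The plan of smoothing a code is due to [BLVW19]. Random walks on Kikuchi graphs were used algorithmically in [GHOS26], and Kothari [Kot26] proved a sharp comparison between random Kikuchi graphs and Johnson graphs. The use of [HS23] for LPN is due to [AGL26].

For dense parities, adversarial noise reduces to random noise by the Fourier-analytic argument of [FGKP09], which does not preserve sparsity. The reductions to sparse problems in [BBTV24, BH26] start from average-case problems. Composing them with the dense results above inherits the assumptions of those results.

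**Limitations.** The average-case sparsity $2\ell$ must grow with $n$ for the source problem to be plausibly hard, although polylogarithmic growth suffices in Theorem 4. We do not know how to test the spectral promises efficiently. With adversarial errors we obtain fewer than $n^{3/2}$ samples. We treat only the search problem over $\mathbb F_2$.

### 1.3 Organization of the Paper

Section 2 contains tools, definitions and the uniqueness of decoding. Section 3 analyzes the walk. Section 4 shows that every Sparse-LPN solver can be made to tolerate row-dependent noise. Section 5 combines the two.

## 2 Preliminaries

Logarithms are natural, and $K,K_1,K_2,K_3,c_0$ denote positive absolute constants. We identify a binary vector with its support and write $|x|$ for its weight. Throughout, $n$ is sufficiently large and
$$4\le 2r\le \ell\le n^{1/10},\qquad \sigma=2\ell,\qquad \Omega=\binom{[n]}{\ell},\qquad X=\binom{[n]}{\sigma}.$$
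Inner products, norms and variances of real functions on $\Omega$ or $X$ refer to the uniform probability measure. For a success probability $\varepsilon\in(0,1]$ we put $\Lambda=\log(12/\varepsilon)$. Noise rates $\eta$ lie in $(0,1/2)$. As usual, algorithms may toss biased coins.

### 2.1 Information Theory and Probability

We write $\Delta$ for statistical distance, and recall that $\Delta(P,Q)\le\frac12\sqrt{\chi^2(P\|Q)}$. The XOR of independent $\mathrm{Ber}(p_i)$ bits is $\mathrm{Ber}(p)$, where $1-2p=\prod_i(1-2p_i)$.

**Lemma 1 (Chernoff).** *Let $N$ be a sum of independent $[0,1]$-valued variables. Then $\Pr[N\le\frac34\mathbb EN]\le e^{-\mathbb EN/32}$. If $\mathbb EN\le\lambda$, then $\Pr[N\ge2\lambda]\le e^{-\lambda/3}$.*

The next lemma is the sampler property of the direct product [HS23]; see also [AGL26, Section 3].

**Lemma 2 (Direct product).** *Let $\psi(u_1,\dots,u_k)\in[0,1]$ be a symmetric function with mean $\beta>0$ under $Q^k$, and let $\psi_1(u)=\mathbb E\,\psi(u,u_2,\dots,u_k)$. If $k\ge128\log(3/\beta)$, then $\Pr_{u\sim Q}[\psi_1(u)\ge\beta/2]\ge3/4$.*

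A random subset $\mathcal A$ of a finite set $\mathcal U$ is *$\lambda$-spread* if $\Pr[B\subseteq\mathcal A]\le\lambda^{|B|}$ for every $B\subseteq\mathcal U$.

**Lemma 3 (Spread lemma [ALWZ21, FKNP21]).** *Let $\mathcal A$ be $\lambda$-spread with $|\mathcal A|\le m$ always, where $m\ge2$. Suppose $\lambda'=K_1\lambda\log m\le1$, and keep each element of $\mathcal U$ independently with probability $\lambda'$. With probability at least $1/2$, the kept elements contain a set in the support of $\mathcal A$.*

For a function $F$ on the symmetric group $S_n$, and transpositions $\tau_{ij}$, put
$$\Gamma F(\pi)=\frac{K_2}{n}\sum_{i<j}\big(F(\pi)-F(\pi\tau_{ij})\big)_+^2 .$$

**Lemma 4 (Exponential moments on $S_n$).** *For a suitable $K_2$, every $F$ satisfies $\log\mathbb E e^{F}\le\mathbb EF+\log\mathbb Ee^{2\Gamma F}$ under the uniform measure.*

Lemmas 2 and 4 are standard, and Appendix A gives their proofs.

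**Lemma 5 (Matrix Bernstein [Tro12]).** *Let $Y_j$ be independent symmetric $N\times N$ matrices with $\mathbb EY_j=0$, $\|Y_j\|\le R$ and $\|\sum_j\mathbb EY_j^2\|\le v$. Then $\Pr[\|\sum_jY_j\|\ge x]\le2N\exp\big(-\frac{x^2/2}{v+Rx/3}\big)$.*

### 2.2 Variants of Sparse-LPN

An algorithm *solves* $\mathsf{LPN}^{=\sigma}_{\eta,n,m}$ with probability $\varepsilon$ if it outputs the secret with probability at least $\varepsilon$, over the instance and its own coins. Our reduction passes through the following variant.

**Definition 1 (Row-dependent noise).** For $s\in\mathbb F_2^n$ and $g:X\to[0,1]$, a sample from $\mathcal O_{s,g}$ is a pair $(a,\langle a,s\rangle+\mathrm{Ber}(g(a)))$ with $a$ uniform in $X$. The function $g$ is *$\kappa$-flat* if $\mathbb E[g(a)\mid i\in a]\le\kappa$ for every $i\in[n]$.

A $\kappa$-flat function has mean at most $\kappa$.

We now define the worst-case problem. Let $H\in\mathbb F_2^{M\times n}$ have rows $C_1,\dots,C_M$ of weight $2r$. A row $C$ is *applicable* at $S\in\Omega$ if $|S\cap C|=r$. In that case $S\oplus C\in\Omega$, and $C$ is also applicable at $S\oplus C$. The *degree* of $S$ is the number of applicable rows.

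Let $\alpha$ be the probability that a fixed row is applicable at a uniform $S$. The average degree is then $D=\alpha M$. The Laplacian of the Kikuchi graph is $L_H=\sum_jL_{C_j}$, where
$$(L_Cf)(S)=\mathbf 1[|S\cap C|=r]\cdot\big(f(S)-f(S\oplus C)\big).$$
Let $J$ be the symmetric Markov operator on $\Omega$ that exchanges $r$ random elements of $S$ for $r$ random non-elements. For a uniformly random row $C$ we have $\mathbb E L_C=\alpha(I-J)$.

**Definition 2 (Promises on the matrix).** Let $\gamma\in(0,1]$. The matrix $H$ is *$(d,\gamma)$-expanding* if all degrees are at most $d$ and $\langle f,L_Hf\rangle\ge\gamma d\operatorname{Var}f$ for all $f$. It is *balanced* if $\|L_H/D-(I-J)\|\le1/n$.

**Definition 3 (Promise on the errors).** Given $e\in\mathbb F_2^M$, row $j$ is *corrupted* if $e_j=1$. The vector $e$ is *$\rho$-bounded* if every $i\in[n]$ lies in at most $\rho\cdot2rM/n$ corrupted rows.

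Summing over $i$ shows that a $\rho$-bounded vector has weight at most $\rho M$. A bound on the weight alone would not determine $s$ at our noise rates, since some column of $H$ has weight at most $2rM/n$.

**Lemma 6.** *Every balanced matrix is $(2D,\frac1{4\ell})$-expanding.*

*Proof.* The diagonal of $J$ is zero, so every degree is at most $(1+1/n)D$.

Let $\mathrm{Lip}(f)$ be the largest change in $f$ caused by exchanging one element. Take $i\in S$ and $j\notin S$. If $T\sim J(S,\cdot)$, then $\tau_{ij}T\sim J(\tau_{ij}S,\cdot)$. The sets $T$ and $\tau_{ij}T$ differ by at most one exchange, and they are equal with probability
$$\frac r\ell\Big(1-\frac r{n-\ell}\Big)+\Big(1-\frac r\ell\Big)\frac r{n-\ell}\ge\frac r\ell\ge\frac1\ell .$$
Thus $\mathrm{Lip}(Jf)\le(1-1/\ell)\mathrm{Lip}(f)$, so every nonconstant eigenfunction of $J$ has eigenvalue at most $1-1/\ell$. For $f$ of mean zero this gives
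$$\langle f,L_Hf\rangle\ge D(1/\ell-1/n)\|f\|^2\ge\frac D{2\ell}\|f\|^2.\qquad\square$$

### 2.3 Decodability

Rows have even weight, so a secret $s$ and its complement $s+\mathbf 1$ give the same instance. This is the only ambiguity.

**Lemma 7.** *Let $H$ be $(d,\gamma)$-expanding and let $b=Hs+e$.*

1. *If $e$ is $\rho$-bounded and $\rho<\gamma/(8r)$, then $b+Hs'$ is $\rho$-bounded only for $s'\in\{s,s+\mathbf1\}$.*
2. *Let $e\sim\mathrm{Ber}(\rho)^M$, where $\rho\le\min(\gamma,1/30)$ and $\rho M\ge12n\log n$. With probability at least $1-n^{-4}$, the only minimizers of $|b+Hs'|$ are $s$ and $s+\mathbf1$. This event does not depend on $s$.*

*Proof.* Let $s'\notin\{s,s+\mathbf1\}$ and $x=s+s'$. Complementing $s'$ if necessary, assume $w=|x|\in[1,n/2]$. Put $f(S)=(-1)^{|S\cap x|}$. Then $\langle f,L_Hf\rangle=2\alpha|Hx|$.

Obtain $S'$ from a uniform $S$ by one random exchange. The exchanged pair is uniform among pairs of distinct elements, so $f(S)\ne f(S')$ with probability $\frac{2w(n-w)}{n(n-1)}\ge w/n$. Since $\mathbb E(f(S)-f(S'))^2\le4\operatorname{Var}f$, we get $\operatorname{Var}f\ge w/n$. Expansion and $d\ge\alpha M$ now give
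$$|Hx|\ge\frac{\gamma Mw}{2n}.\tag{1}$$

For part 1, every row in the support of $Hx$ meets $x$, and lies in the support of $e$ or of $b+Hs'$. If both vectors are $\rho$-bounded, then $|Hx|\le4\rho rMw/n$. This contradicts (1).

For part 2, the inequality $|b+Hs'|\le|e|$ requires at least half the support of $Hx$ to be corrupted. By (1), this has probability at most $(2\sqrt\rho)^{|Hx|}\le e^{-|Hx|}\le n^{-6w}$. Finally, $\sum_{w\ge1}n^wn^{-6w}\le n^{-4}$. $\square$

## 3 Smoothing on the Kikuchi Graph

Let $H$ be $(d,\gamma)$-expanding, let $b=Hs+e$, and set
$$t=2\lceil4\gamma^{-1}\ell\log n\rceil.$$
The *walk* $S_0,\dots,S_t$ starts at a uniform $S_0\in\Omega$. At a set $S$, it selects each applicable row $C$ with probability $1/(2d)$ and moves to $S\oplus C$. With the remaining probability it stays at $S$. Its transition matrix is $W=I-L_H/(2d)$. The law of the walk, including the rows it uses, is invariant under time reversal.

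The following procedure has a padding parameter $\rho'\in[0,1/2)$.

> **Procedure $\mathsf{Sample}_{\rho'}(H,b)$.** Make up to $n$ trials, and output $\bot$ if all of them fail.
>
> 1. Run the walk. The trial fails if $S_0\cap S_t\ne\emptyset$.
> 2. Let $y\in\mathbb F_2^M$ indicate the rows used an odd number of times.
> 3. Let $z$ be the XOR of $\langle y,b\rangle$ and $t-|y|$ independent $\mathrm{Ber}(\rho')$ bits.
> 4. Output $(S_0\cup S_t,z)$ and stop.

It runs in time $\mathrm{poly}(M,n,t)$. Define the *exposure* of $e$ by
$$\xi(e)=\max_{i\in[n]}\Pr[\text{the walk uses a corrupted row}\mid i\in S_0].$$

**Theorem 1.** *For every $e$ there is a function $g:X\to[0,1]$, not depending on $s$, with the following properties.*

1. *$\mathsf{Sample}_{\rho'}(H,b)$ outputs each pair $(a,z)$ with at least $1-3n^{-\ell}$ times its probability under $\mathcal O_{s,g}$.*
2. *The function $g$ is $2(\xi(e)+t\rho')$-flat.*

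We first record the mixing estimate.

**Lemma 8.** *For all $u\ge t/2$ and $S,T\in\Omega$, we have $W^u(S,T)=(1\pm n^{-\ell})/|\Omega|$.*

*Proof.* Since $0\preceq L_H\preceq2dI$, the symmetric matrix $W$ is positive semidefinite. On functions of mean zero its norm is at most $1-\gamma/2$. Hence
$$\Big|W^u(S,T)-\frac1{|\Omega|}\Big|\le e^{-\gamma u/2}\le n^{-2\ell}\le \frac{n^{-\ell}}{|\Omega|}.\qquad\square$$

*Proof of Theorem 1.* The rows used telescope, so $y^{\mathsf T}H=S_0\oplus S_t$. A successful trial therefore outputs $a\in X$ and $z=\langle a,s\rangle+\zeta$, where $\zeta$ is the XOR of $\langle y,e\rangle$ and the padding. Let $P(a)$ be the probability that one trial succeeds with row $a$. Let $g(a)$ be the probability that $\zeta=1$, conditioned on that event.

Two independent uniform $\ell$-sets are disjoint with some probability $q\ge1-\ell^2/n$, and their union is then uniform in $X$. Lemma 8 gives $P(a)=(1\pm n^{-\ell})q/|X|$. In particular,
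$$P(a)\ge\frac1{2|X|}\qquad\text{and}\qquad\frac{P(a)}{\sum_{a'}P(a')}\ge\frac{1-2n^{-\ell}}{|X|}.$$
All $n$ trials fail with probability at most $2^{-n}\le n^{-\ell}$. This proves part 1.

For part 2, fix $i$. By the lower bound on $P(a)$ and time reversal,
$$\mathbb E_a[g(a)\mathbf1_{i\in a}]\le2\Pr[\zeta=1,\ i\in S_0\cup S_t]\le\frac{4\ell}n\big(\xi(e)+t\rho'\big).$$
Divide by $\Pr[i\in a]=2\ell/n$. $\square$

## 4 Hardness Self-Amplification for Row-Dependent Noise

In this section we show that a solver for independent noise can recover $s$ from $\mathcal O_{s,g}$, without knowing $g$.

**Theorem 2.** *Let $g$ be $\kappa$-flat and let $2\le m\le n^{\ell/2}$. Suppose that*
$$\frac\sigma{\sqrt n}\le\kappa\le\frac\eta{K_3\Lambda}\qquad\text{and}\qquad m\log m\le\frac\eta{K_3\Lambda}\max\Big\{\frac1{\operatorname{Var}g},\ \frac{\sqrt n}{\sigma\kappa^2}\Big\},$$
*where $K_3$ is sufficiently large. Given an oracle that solves $\mathsf{LPN}^{=\sigma}_{\eta,n,m}$ with probability $\varepsilon$, the following reduction outputs $s$ with probability at least $\varepsilon/(48m)$, for every $s$.*

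> **Reduction $\mathcal R$.** The input consists of $m$ independent samples $(a'_j,z_j)$ from $\mathcal O_{s,g}$.
>
> 1. Choose uniformly a permutation $\pi\in S_n$, a mask $x\in\mathbb F_2^n$, and a multiple $\hat\nu$ of $1/(4m)$ in $[0,1/2]$.
> 2. Set $a_j=\pi^{-1}a'_j$ and $b_j=z_j+\langle a_j,x\rangle+\mathrm{Ber}(\hat\nu)$, with independent noise bits.
> 3. Run the oracle on $(a_j,b_j)_{j\le m}$ and obtain $\tilde s$.
> 4. Output the vector whose coordinate $\pi(i)$ is $\tilde s_i+x_i$.

The instance given to the oracle has secret $s^*$, where $s^*_i=s_{\pi(i)}+x_i$. Its rows are uniform and independent of each other and of $\pi$. Before the fresh noise is added, row $a_j$ is wrong with probability $g(\pi a_j)$. The secret $s^*$ is uniform and independent of $\pi$, the rows and the noise.

We analyze $\mathcal R$ in three steps. Write $\mu=\mathbb Eg$, and note that $\mu\le\kappa\le1/2$.

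### 4.1 The Overlap of Two Relabelings

Define $Z(\pi)=\mathbb E_a[g(a)g(\pi a)]$. For uniform $\pi$ its mean is $\mu^2$.

**Lemma 9.** *There is $c_0>0$ such that, if $0\le\theta\le c_0\max\{1/\operatorname{Var}g,\ \sqrt n/(\sigma\kappa^2)\}$, then*
$$\mathbb E_\pi e^{\theta(Z(\pi)-\mu^2)}\le1+\tfrac1{200}.$$

*Proof.* By Cauchy–Schwarz, $|Z-\mu^2|\le\operatorname{Var}g$. This settles the first case, so assume $\theta\sigma\kappa^2\le c_0\sqrt n$. Put
$$v_i(\pi)=\mathbb E_a[\mathbf1_{i\in a}\,g(a)g(\pi a)],\qquad U=\sum_iv_i^2,\qquad V=4K_2\theta^2U.$$
Flatness gives $0\le v_i\le\sigma\kappa/n$.

*Increments.* The permutations $\pi$ and $\pi\tau_{ij}$ agree on every set avoiding $i$ and $j$. Since $g\ge0$,
$$Z(\pi)-Z(\pi\tau_{ij})\le v_i(\pi)+v_j(\pi).$$
Each $a$ has $\sigma$ elements, so the same reasoning gives
$$\sum_h\big(v_h(\pi)-v_h(\pi\tau_{ij})\big)_+\le\sigma\big(v_i(\pi)+v_j(\pi)\big).$$
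For $v,v'\ge0$ we have $v^2-v'^2\le2v(v-v')_+$. Therefore
$$U(\pi)-U(\pi\tau_{ij})\le\frac{2\sigma^2\kappa}n\big(v_i(\pi)+v_j(\pi)\big).$$
Using $\sum_{i<j}(v_i+v_j)^2\le2nU$, we conclude that
$$\Gamma(\theta Z)\le V/2\qquad\text{and}\qquad\Gamma V\le32K_2^2\Big(\frac{\theta\sigma^2\kappa}n\Big)^2V.$$
Since $\sigma\le\kappa\sqrt n$, we have $\theta\sigma^2\kappa/n\le c_0$. So $\Gamma V\le V/4$ when $c_0$ is small.

*Exponential moments.* Lemma 4 applied to $V$, followed by Jensen's inequality, gives $\log\mathbb Ee^V\le\mathbb EV+\frac12\log\mathbb Ee^V$. Lemma 4 applied to $\theta Z$ then gives
$$\log\mathbb Ee^{\theta(Z-\mu^2)}\le\log\mathbb Ee^V\le2\,\mathbb EV.\tag{2}$$

*The mean of $V$.* Let $a,a'$ be independent uniform members of $X$ containing $i$. Then
$$\mathbb Ev_i^2=(\sigma/n)^2\;\mathbb E_{a,a'}\Big[g(a)g(a')\,\mathbb E_\pi[g(\pi a)g(\pi a')]\Big].$$
For each fixed $a$, the probability that $|a\cap a'|\ge2$ is at most $\sigma^2/n\le\kappa^2\le1/4$. The inner expectation is always at most $\mu\le\kappa$. So such pairs contribute at most $\kappa\cdot\kappa^2\cdot\kappa$ to the outer expectation.

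If $a\cap a'=\{i\}$, then $(\pi a,\pi a')$ is a uniform pair of sets with exactly one common element. Such a pair is obtained by choosing a uniform $j$, choosing two independent sets containing $j$, and conditioning on an event of probability at least $3/4$. By flatness the inner expectation is at most $2\kappa^2$, so these pairs contribute at most $2\kappa^4$.

Hence $\mathbb EU\le3\sigma^2\kappa^4/n$ and $\mathbb EV\le12K_2c_0^2$. For small $c_0$, the lemma follows from (2). $\square$

### 4.2 From Most Matrices to Almost All Matrices

Set
$$k=\lceil128\Lambda\rceil,\qquad\nu=\frac\eta{2k},\qquad p=\nu+(1-2\nu)\mu,\qquad m'=\lceil32K_1m\log m\rceil.$$
For large $K_3$ we have $\mu\le\nu$, and hence $\nu\le p\le\eta/k$.

For a finite list $A$ of rows from $X$, define a distribution $P_A$ on noise vectors as follows. Choose a uniform $\pi$, and give each row $a$ an independent bit with mean $\nu+(1-2\nu)g(\pi a)$. Each single bit is distributed as $\mathrm{Ber}(p)$. Let
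$$\Delta(A)=\Delta\big(P_A,\mathrm{Ber}(p)^{|A|}\big).$$
This quantity does not depend on the order of the list. If $A^+$ is $A$ with one more row, then
$$\Delta(A)\le\Delta(A^+)\le\Delta(A)+2p.\tag{3}$$
The first inequality is data processing. The second holds because, under both distributions, the new bit is zero except with probability $p$.

**Lemma 10.** *If $A$ consists of $m'$ independent uniform rows, then $\mathbb E\,\Delta(A)<3/64$.*

*Proof.* Let $\mathbf P$ and $\mathbf Q$ be the joint laws of the rows and the noise, when the noise is drawn from $P_A$ and from $\mathrm{Ber}(p)^{m'}$ respectively. Then $\mathbb E\Delta(A)=\Delta(\mathbf P,\mathbf Q)$.

Given $\pi$, the law $\mathbf P$ is a product. The likelihood ratio of one row $a$ with noise bit $\zeta$ is
$$1+(1-2\nu)\big(g(\pi a)-\mu\big)\frac{\zeta-p}{p(1-p)}.$$
With $\pi,\pi'$ independent and uniform, it follows that
$$1+\chi^2(\mathbf P\|\mathbf Q)=\mathbb E_{\pi,\pi'}\Big(1+\frac{(1-2\nu)^2}{p(1-p)}\big(Z(\pi'\pi^{-1})-\mu^2\big)\Big)^{m'}\le\mathbb E_\pi e^{\theta(Z(\pi)-\mu^2)},$$
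where $\theta=m'(1-2\nu)^2/(p(1-p))$. The inequality uses that the base of the power is nonnegative, being an inner product of likelihood ratios.

Now $\theta\le4km'/\eta=O(\Lambda m\log m/\eta)$, so Lemma 9 applies when $K_3$ is large. Thus $\Delta(\mathbf P,\mathbf Q)\le\frac12\sqrt{1/200}<3/64$. $\square$

The solver might succeed on only an $\varepsilon$ fraction of matrices, so we need a much stronger tail bound than Markov's inequality gives.

**Lemma 11.** *If $A$ consists of $m$ independent uniform rows, then $\Pr[\Delta(A)>1/4]\le\varepsilon/4$.*

*Proof.* Suppose not. Encode a list $(a_1,\dots,a_m)$ as the subset $\{(j,a_j):j\le m\}$ of $\mathcal U=[m]\times X$. For any $B\subseteq\mathcal U$, let $\Delta(B)$ refer to the list of its second coordinates. Let $\mathcal A$ be distributed as $A$ conditioned on $\Delta(A)>1/4$. For every $B$,
$$\Pr[B\subseteq\mathcal A]\le(4/\varepsilon)\,|X|^{-|B|}.$$

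Put $\lambda=2/|X|$, and choose $B_0$ maximizing $\Pr[B\subseteq\mathcal A]\lambda^{-|B|}$. The empty set has value $1$, so $2^{|B_0|}\le4/\varepsilon$. Hence $|B_0|\le2\Lambda\le k/64$.

Let $\mathcal A'$ be $\mathcal A\setminus B_0$, conditioned on $B_0\subseteq\mathcal A$. By the maximality of $B_0$, the random set $\mathcal A'$ is $\lambda$-spread. By (3) and $2p\le1/k$, every set in its support has $\Delta>1/4-1/64>1/8$.

Keep each element of $\mathcal U$ with probability $\lambda'=K_1\lambda\log m\le1/2$. By Lemma 3 and (3), the kept set has $\Delta>1/8$ with probability at least $1/2$.

Since $1-e^{-2\lambda'}\ge\lambda'$, the kept set can be coupled inside a multiset containing $\mathrm{Poisson}(2\lambda')$ copies of each element, independently. Given its size, the rows of this multiset are independent and uniform. Its expected size is $4K_1m\log m$, so it has at most $m'$ rows with probability at least $7/8$. When it does, pad it to $m'$ rows with fresh uniform ones.

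By (3), a list of $m'$ independent uniform rows therefore has $\Delta>1/8$ with probability at least $3/8$. This contradicts Lemma 10. $\square$

### 4.3 Direct Product on the Noise

*Proof of Theorem 2.* Since $(1-2p)^k\ge1-2kp\ge1-2\eta$, there is $\nu'\in[0,1/2)$ with
$$(1-2p)^k(1-2\nu')=1-2\eta.$$
Define $\nu^*\in[0,1/2)$ by $1-2\nu^*=(1-2\nu)(1-2p)^{k-1}(1-2\nu')$. We first analyze $\mathcal R$ with $\nu^*$ in place of $\hat\nu$.

Fix the matrix $A$ of rows $a_1,\dots,a_m$, and write $Q=\mathrm{Ber}(p)^m$. For $u_1,\dots,u_k\in\mathbb F_2^m$, let $\psi(u_1,\dots,u_k)$ be the probability that the oracle returns $s^*$ on input
$$\big(A,\ As^*+u_1+\dots+u_k+u'\big),$$
where $s^*$ is uniform and $u'\sim\mathrm{Ber}(\nu')^m$. This function is symmetric. Under $Q^k$ the total noise is $\mathrm{Ber}(\eta)^m$. So the mean $\varepsilon(A)$ of $\psi$ is the oracle's success probability given $A$, and $\mathbb E\,\varepsilon(A)\ge\varepsilon$.

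By the definition of $\nu^*$, the noise in $\mathcal R$ has the law of $u_1+\dots+u_k+u'$ with $u_1\sim P_A$ and $u_2,\dots,u_k\sim Q$, all independent. Given $A$, the reduction therefore succeeds with probability $\mathbb E_{u\sim P_A}\psi_1(u)$.

Call $A$ *good* if $\varepsilon(A)\ge\varepsilon/4$ and $\Delta(A)\le1/4$. For good $A$, Lemma 2 shows that $\psi_1\ge\varepsilon(A)/2$ with $Q$-probability at least $3/4$, and hence with $P_A$-probability at least $1/2$. By Lemma 11, the overall success probability is at least
$$\frac14\,\mathbb E\big[\varepsilon(A)\mathbf1_{A\text{ good}}\big]\ge\frac14\Big(\varepsilon-\frac\varepsilon4-\frac\varepsilon4\Big)=\frac\varepsilon8.$$

It remains to account for the guess $\hat\nu$. With probability at least $1/(2m+1)\ge1/(3m)$, it lies in $[\nu^*,\nu^*+1/(4m)]$. In that case every vector has at least $(1-\frac1{2m})^m\ge\frac12$ times as much probability under $\mathrm{Ber}(\hat\nu)^m$ as under $\mathrm{Ber}(\nu^*)^m$. So $\mathcal R$ succeeds with probability at least $\varepsilon/(48m)$. $\square$

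## 5 Worst-Case Hardness of Sparse Search-LPN

Both of our main theorems use the following procedure.

> **Procedure $\mathsf{List}_{\rho'}(H,b)$.** Repeat $\lceil96mn^2/\varepsilon\rceil$ times: draw $m$ outputs of $\mathsf{Sample}_{\rho'}(H,b)$, and if none is $\bot$, run $\mathcal R$ on them. Return the list of all answers.

Suppose the function $g$ of Theorem 1 satisfies the hypotheses of Theorem 2. Since $m\le n^{\ell/2}$, we have $(1-3n^{-\ell})^m\ge1/2$. So each repetition finds $s$ with probability at least $\varepsilon/(96m)$, and
$$\Pr[\,s\in\mathsf{List}_{\rho'}(H,b)\,]\ge1-e^{-n^2}.\tag{4}$$

### 5.1 Adversarial Errors

**Theorem 3.** *Let $K$ be sufficiently large, let $\rho\ge n^{-1/2}$, and suppose that*
$$K\Lambda\rho\,\ell^2\log n\le\eta<\frac12\qquad\text{and}\qquad2\le m\le\frac{\eta\sqrt n}{K\Lambda\rho^2\ell^5\log^3n}.$$
*There is a $\mathrm{poly}(M,n,1/\varepsilon)$-time reduction with the following guarantee. Suppose its oracle solves $\mathsf{LPN}^{=2\ell}_{\eta,n,m}$ with probability $\varepsilon$. Then for every balanced $H$, every $s$ and every $\rho$-bounded $e$, on input $(H,Hs+e)$ it outputs $s$ or $s+\mathbf1$ with probability at least $1-e^{-n^2}$.*

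By Lemma 6 we may run the walk with $d=2D$ and $\gamma=1/(4\ell)$. Then $t=2\lceil16\ell^2\log n\rceil\le n^{1/4}$. The remaining ingredient is a bound on the exposure.

**Lemma 12.** *If $H$ is balanced, $\rho\ge n^{-1/2}$ and $e$ is $\rho$-bounded, then $\xi(e)\le t\rho$.*

*Proof.* Fix $i$. Given $i\in S_0$, the set $S_0$ has density $\varphi=(n/\ell)\mathbf1_{i\in S}$. Let $h(S)\in[0,1]$ be the number of corrupted rows applicable at $S$, divided by $4D$. Step $u+1$ uses a corrupted row with conditional probability $\langle W^u\varphi,h\rangle$. It suffices to bound this by $\rho$ for each $u<t$.

First, $\langle1,h\rangle=|e|/(4M)\le\rho/4$. Next, given that $C$ is applicable at a uniform $S$, the probability of $i\in S$ is $1/2$ if $i\in C$, and is $(\ell-r)/(n-2r)$ otherwise. Therefore
$$\langle\varphi,h\rangle\le\frac n{4\ell M}\Big(\frac{\rho rM}n+\rho M\frac{\ell-r}{n-2r}\Big)\le\frac\rho2.$$

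Let $W_0=(3I+J)/4$. The function $J\varphi$ has mean $1$ and depends only on whether $i\in S$. So $\varphi-1$ is an eigenfunction of $J$, and its eigenvalue for $W_0$ lies in $[0,1]$. Hence $W_0^u\varphi$ is a convex combination of $\varphi$ and $1$, which gives $\langle W_0^u\varphi,h\rangle\le\rho/2$.

Balancedness gives $\|W-W_0\|\le1/(4n)$. Both operators are contractions, so $\|W^u-W_0^u\|\le t/(4n)$. Also $\|\varphi\|\le\sqrt n$ and $\|h\|^2\le\langle1,h\rangle\le\rho$. Thus
$$\langle W^u\varphi,h\rangle\le\frac\rho2+\frac{t\sqrt\rho}{4\sqrt n}\le\frac\rho2+\frac{n^{-1/4}\sqrt\rho}4\le\rho.\qquad\square$$

*Proof of Theorem 3.* Let $b=Hs+e$. Compute $\mathsf{List}_0(H,b)$, and output a member $s'$ for which $b+Hs'$ is $\rho$-bounded.

By Theorem 1 and Lemma 12, the function $g$ is $\kappa$-flat for $\kappa=2t\rho=O(\rho\ell^2\log n)$. We check the hypotheses of Theorem 2.

- We have $\kappa\ge\sigma/\sqrt n$, because $t\ge\ell$ and $\rho\ge n^{-1/2}$.
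- The assumption on $\eta$ gives $\kappa\le\eta/(K_3\Lambda)$.
- The assumption on $m$ gives $m\le n^{3/2}\le n^{\ell/2}$. Since $\sigma\kappa^2=O(\rho^2\ell^5\log^2n)$, it also gives $m\log m\le\eta\sqrt n/(K_3\Lambda\sigma\kappa^2)$.

So (4) holds. Finally, $\rho<1/(16\ell^2)\le\gamma/(8r)$. By Lemma 7, only $s$ and $s+\mathbf1$ pass the test. $\square$

### 5.2 Random Errors on an Arbitrary Expander

**Theorem 4.** *Let $K$ be sufficiently large, let $t=2\lceil4\gamma^{-1}\ell\log n\rceil$, and let $\delta\in(0,1)$. Suppose that $\rho\ge n^{-1/2}$, $\rho M\ge12n\log n$, $2\le m\le n^{\ell/2}$, and*
$$K\Lambda t\rho\le\eta<\frac12,\qquad m\log m\le\frac\eta{K\Lambda t^2}\max\Big\{\delta d,\ \frac{\sqrt n}{\ell\rho^2}\Big\}.$$
*There is a $\mathrm{poly}(M,n,m,1/\varepsilon)$-time reduction with the following guarantee. Suppose its oracle solves $\mathsf{LPN}^{=2\ell}_{\eta,n,m}$ with probability $\varepsilon$, and let $H$ be any $(d,\gamma)$-expanding matrix. With probability at least $1-\delta-n^{-2}$ over $e\sim\mathrm{Ber}(\rho)^M$, for every $s$, the reduction on input $(H,Hs+e)$ outputs $s$ or $s+\mathbf1$ with probability at least $1-e^{-n^2}$.*

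Here we use the padding $\rho'=\rho$, so that the error of every sample is the XOR of exactly $t$ bits of rate $\rho$. Write $g_e$ for the function in Theorem 1.

**Lemma 13.** *With probability at least $1-\delta-n^{-3}$ over $e$, we have $\xi(e)\le2t\rho$ and $\operatorname{Var}g_e\le t^2/(4\delta d)$.*

*Proof. Exposure.* Let $x_{ij}$ be the probability that the walk uses row $j$, given $i\in S_0$. Then $\sum_jx_{ij}\le t$. Without the conditioning, each step uses row $j$ with probability $\alpha/(2d)\le1/M$, so $x_{ij}\le nt/M$.

By Lemma 1, the sum $\sum_je_jx_{ij}$ exceeds $2t\rho$ with probability at most $e^{-\rho M/(3n)}\le n^{-4}$. Since $\xi(e)\le\max_i\sum_je_jx_{ij}$, the first claim fails with probability at most $n^{-3}$.

*Variance.* Condition on the endpoints $S_0=S$ and $S_t=T$. For $u\le t/2$, step $u$ uses row $j$ with probability
$$\sum_{R\in\Omega:\ |R\cap C_j|=r}W^{u-1}(S,R)\cdot\frac1{2d}\cdot\frac{W^{t-u}(R\oplus C_j,T)}{W^t(S,T)}.$$
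By Lemma 8 this is at most $1/d$. Time reversal gives the same bound for $u>t/2$. So, given that a trial outputs the row $a$, each row of $H$ is used with probability at most $t/d$. It follows that two independent vectors $y,y'$, drawn given $a$, have intersecting supports with probability at most $t^2/d$.

Put $\chi_y(e)=(-1)^{\langle y,e\rangle}(1-2\rho)^{t-|y|}$. Then $1-2g_e(a)=\mathbb E_y[\chi_y(e)\mid a]$, and the law of $y$ given $a$ does not depend on $e$. For every $y$ we have $\mathbb E_e\chi_y=(1-2\rho)^t$. So $\bar g=\mathbb E_e\,g_e(a)$ does not depend on $a$.

The covariance of $\chi_y$ and $\chi_{y'}$ is zero when the supports are disjoint, and is at most $1$ otherwise. Hence
$$\mathbb E_e\operatorname{Var}g_e\le\mathbb E_a\mathbb E_e\big(g_e(a)-\bar g\big)^2\le\frac{t^2}{4d}.$$
Markov's inequality completes the proof. $\square$

*Proof of Theorem 4.* Let $b=Hs+e$. Compute $\mathsf{List}_\rho(H,b)$, and output a member $s'$ minimizing $|b+Hs'|$.

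The assumption on $\eta$ implies $t\le\sqrt n$ and $\rho\le\min(\gamma,1/30)$. So the running time is as claimed, and the conclusions of Lemma 7(2) and Lemma 13 both hold with probability at least $1-\delta-n^{-2}$. Fix such an $e$.

By Theorem 1, the function $g_e$ is $\kappa$-flat for $\kappa=6t\rho$. For large $K$ we have $\sigma/\sqrt n\le\kappa\le\eta/(K_3\Lambda)$. Moreover,
$$\max\Big\{\frac1{\operatorname{Var}g_e},\ \frac{\sqrt n}{\sigma\kappa^2}\Big\}\ge\frac1{72t^2}\max\Big\{\delta d,\ \frac{\sqrt n}{\ell\rho^2}\Big\}.$$
So Theorem 2 applies and (4) holds. Whenever the list contains $s$, Lemma 7(2) shows that the output is $s$ or $s+\mathbf1$. $\square$

### 5.3 Putting Everything Together

We finally check that the promise of Theorem 3 covers standard noisy XOR instances with far fewer than $n^r$ equations. This is a routine use of matrix concentration, as in [WEM19, Kot26].

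**Lemma 14.** *Let $M\ge2n^4(n/\ell)^r$ and $n^{-1/2}\le\rho\le1$. Let $H$ have independent uniform rows of weight $2r$, and let $e\sim\mathrm{Ber}(\rho/2)^M$. With probability at least $1-e^{-n^2/11}$, the matrix $H$ is balanced and $e$ is $\rho$-bounded.*

*Proof.* In terms of falling factorials,
$$\alpha=\binom{2r}r\frac{(\ell)_r(n-\ell)_r}{(n)_{2r}}\ge2^r\,\frac{(\ell/2)^r(n-2\ell)^r}{n^{2r}}\ge\frac12\Big(\frac\ell n\Big)^r.$$
So $D\ge n^4$. Apply Lemma 5 to $Y_j=L_{C_j}-\alpha(I-J)$. Both terms lie between $0$ and $2I$, so $\|Y_j\|\le2$. Since $L_C^2=2L_C$, we have $\mathbb EY_j^2\preceq2\alpha(I-J)\preceq4\alpha I$. Taking $v=4D$ and $x=D/n$, the matrix $H$ is unbalanced with probability at most $2n^\ell e^{-D/(10n^2)}\le2n^\ell e^{-n^2/10}$.

The number of corrupted rows containing a fixed $i$ is binomial with mean $\rho rM/n\ge3n^2$. By Lemma 1 it exceeds twice its mean with probability at most $e^{-n^2}$. A union bound completes the proof. $\square$

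**Corollary 1.** *Fix $c\in(0,1/20]$ and set*
$$\ell=\lfloor n^c\rfloor,\qquad r=\lceil8/c\rceil,\qquad M=\lceil2n^4(n/\ell)^r\rceil=O(n^{r-4}),\qquad\rho=n^{-1/2+c}.$$
*Let $n^{-1/2+9c}\le\eta<1/2$ and $2\le m\le\eta n^{3/2-8c}$. Suppose a polynomial-time algorithm solves $\mathsf{LPN}^{=2\ell}_{\eta,n,m}$ with probability $1/\mathrm{poly}(n)$.*

*Then a randomized polynomial-time algorithm recovers $s$, up to complement, from every instance $(H,Hs+e)$ with $H$ balanced and $e$ $\rho$-bounded. In particular, it recovers the secret of $\mathsf{LPN}^{=2r}_{\rho/2,n,M}$ up to complement with probability $1-e^{-\Omega(n^2)}$.*

*Proof.* Here $\Lambda=O(\log n)$, $\rho\ell^2\le n^{-1/2+3c}$ and $\sqrt n/(\rho^2\ell^5)\ge n^{3/2-7c}$. So Theorem 3 applies for large $n$. The last assertion follows from Lemma 14. $\square$

At every permitted noise rate, the corollary allows at least $n^{1+c}$ samples. Theorem 4 reaches two further regimes, which we state for constant $\eta$, inverse-polynomial $\varepsilon$ and $\rho=n^{-1/2+c}$.

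- **Any polynomial number of samples.** Fix $B\ge3$, and take $\ell=\lfloor n^c\rfloor$, $r=\lceil2(B+1)/c\rceil$ and $M=\lceil2n^{B+1}(n/\ell)^r\rceil=O(n^{r-B-1})$. Then $D\ge n^{B+1}$, and Theorem 4 applies to every $(2D,\frac1{4\ell})$-expanding matrix with $m=n^B$ and $\delta=n^{-1/2}$. By Lemmas 6 and 14, almost all matrices of this size qualify.
- **Polylogarithmic sparsity.** Take $r=2$ and $\ell=\lceil\log^3n\rceil$. By [Kot26, Theorem 1.1], a random matrix with $M=\Theta(n^2\log n/\ell)$ rows, for a large enough constant, is $(O(D),\Omega(1/\ell))$-expanding with probability at least $0.98$. Theorem 4 applies to every matrix with these parameters, with sparsity $O(\log^3n)$ and $m=n^{3/2-3c}$.

## References

- [ABW10] B. Applebaum, B. Barak, A. Wigderson. Public-key cryptography from different assumptions. STOC 2010.
- [AGL26] D. Aggarwal, R. Gupta, Z. Li. Hardness amplification for (sparse) LPN. arXiv:2605.10056.
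- [AGN+26] D. Aggarwal, R. Gupta, H. H. Nguyen, K. Z. Tan, P. N. Vasudevan. Towards worst-case hardness for low-noise LPN. arXiv:2606.05834.
- [Ale03] M. Alekhnovich. More on average case vs approximation complexity. FOCS 2003.
- [ALWZ21] R. Alweiss, S. Lovett, K. Wu, J. Zhang. Improved bounds for the sunflower lemma. Ann. of Math., 2021.
- [Ban26] K. Bangachev. A short note on algorithms for the noisy $k$-XOR problem. arXiv:2610.27147.
- [BBTV24] K. Bangachev, G. Bresler, S. Tiegel, V. Vaikuntanathan. Near-optimal time-sparsity trade-offs for solving noisy linear equations. arXiv:2411.12512.
- [BG99] S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. J. Funct. Anal., 1999.
- [BH26] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.
- [BHLM25] A. Basu, J.-T. Hsieh, A. D. Lin, P. Manohar. Solving random planted CSPs below the $n^{k/2}$ threshold. arXiv:2507.10833.
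- [BLVW19] Z. Brakerski, V. Lyubashevsky, V. Vaikuntanathan, D. Wichs. Worst-case hardness for LPN and cryptographic hashing via code smoothing. EUROCRYPT 2019.
- [FGKP09] V. Feldman, P. Gopalan, S. Khot, A. K. Ponnuswami. On agnostic learning of parities, monomials, and halfspaces. SIAM J. Comput., 2009.
- [FKNP21] K. Frankston, J. Kahn, B. Narayanan, J. Park. Thresholds versus fractional expectation-thresholds. Ann. of Math., 2021.
- [GHOS26] M. Gupta, W. He, R. O'Donnell, N. G. Singer. A classical quadratic speedup for planted $k$XOR. SODA 2026.
- [GQ03] F. Gao, J. Quastel. Exponential decay of entropy in the random transposition and Bernoulli–Laplace models. Ann. Appl. Probab., 2003.
- [GV26] N. Geier, P. N. Vasudevan. Computational Bernoulli smoothing and worst-case errors in LPN reductions. arXiv:2612.04023.
- [Has20] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. Quantum, 2020.
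- [HS23] S. Hirahara, N. Shimizu. Hardness self-amplification: simplified, optimized, and unified. STOC 2023.
- [Kot26] P. K. Kothari. Kikuchi graphs of random hypergraphs are approximately Johnson. arXiv:2606.08597.
- [Reg05] O. Regev. On lattices, learning with errors, random linear codes, and cryptography. STOC 2005.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
- [WEM19] A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS 2019.
- [YZ21] Y. Yu, J. Zhang. Smoothing out binary linear codes and worst-case sub-exponential hardness for LPN. CRYPTO 2021.

## A Proofs of Lemmas 2 and 4

*Proof of Lemma 2.* Suppose $B=\{u:\psi_1(u)<\beta/2\}$ has measure $\delta>1/4$. Let $N$ count the indices $j$ with $u_j\in B$. By symmetry,
$$\mathbb E[\psi N]=k\,\mathbb E[\psi_1\mathbf1_B]<k\delta\beta/2.$$
By Lemma 1, $\Pr[N\le\frac34k\delta]\le e^{-k/128}\le\beta/3$. Therefore $\mathbb E[\psi N]\ge\frac34k\delta\cdot\frac23\beta=k\delta\beta/2$, a contradiction. $\square$

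*Proof of Lemma 4.* Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. The modified logarithmic Sobolev inequality for random transpositions [GQ03] states that, for an absolute constant $K_2$,
$$\operatorname{Ent}e^F\le\frac{K_2}{2n}\sum_{i<j}\mathbb E\Big[\big(F(\pi)-F(\pi\tau_{ij})\big)\big(e^{F(\pi)}-e^{F(\pi\tau_{ij})}\big)\Big].$$
The pair $(\pi,\pi\tau_{ij})$ is exchangeable, and $e^x-e^{x'}\le(x-x')e^x$ for $x\ge x'$. So the right side is at most $\mathbb E[\Gamma F\cdot e^F]$.

We now follow [BG99]. Put $R=\log\mathbb Ee^{2\Gamma F}\ge0$. For $\lambda\in(0,1]$, apply the bound above to $\lambda F$, and then use the entropy inequality $\mathbb E[Gf]\le\operatorname{Ent}f+\mathbb Ef\log\mathbb Ee^G$. This gives
$$\operatorname{Ent}e^{\lambda F}\le\frac{\lambda^2}2\,\mathbb E[2\Gamma F\cdot e^{\lambda F}]\le\frac{\lambda^2}2\big(\operatorname{Ent}e^{\lambda F}+R\,\mathbb Ee^{\lambda F}\big).$$
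Rearranging, $\operatorname{Ent}e^{\lambda F}\le\lambda^2R\,\mathbb Ee^{\lambda F}$. Equivalently, the function $\lambda^{-1}\log\mathbb Ee^{\lambda F}$ has derivative at most $R$. It tends to $\mathbb EF$ as $\lambda\to0$, so integrating over $(0,1]$ proves the lemma. $\square$
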